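# On the degree of the shift in small-gain interpolation for plants with uncertain gain, phase, and delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh, Karlsson and Lindquist test robust stabilizability by confining the complementary sensitivity function to discs centered at a freely chosen shift. We determine how much a real rational shift of given degree can certify in their problem with simultaneous gain, phase, and delay uncertainty. The phase uncertainty is $\pm\varphi$ with $0<\varphi<\pi/2$. The plant is scalar and rational, with distinct right half plane poles and zeros in a fixed sector around the positive real axis. Let $R>1$ be the ratio of the bandwidth allowed by the zeros and the delay to that required by the unstable poles. Up to factors depending only on $\varphi$ and the sector, the best gain margin certified by a shift of degree at most $d\ge1$ is $R^{1+\mu}$, where $\mu$ is an explicit ratio of elliptic integrals with nome $\exp(-\pi^2d/\log R)$. The true optimum is of order $R^{2-2\varphi/\pi}$, so every fixed degree loses a power of $R$.

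## I. Introduction

Many robust stabilization problems ask for an analytic interpolant that avoids a forbidden set. When this set is the same at all frequencies, as for gain and phase margins, conformal mapping gives an exact solution [7], [15]. An uncertain delay makes the set frequency dependent, and one then usually replaces the permitted region by a disc at each frequency [11].

Ringh, Karlsson and Lindquist improved this approach by centering the discs at a function $T_0$, called the shift. They used constant shifts in [12] and frequency-dependent ones, selected by a heuristic, in [13]. In [14] they extended the method to other uncertainty classes and illustrated it on a plant with uncertain gain, phase, and delay. With unrestricted shifts the method is exact, since a solution can serve as its own shift [13, Prop. 3], [14, Rem. 2]. That observation presupposes a solution, and we know of no estimate of the method's performance in terms of the degree of the shift.

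Can a shift of low degree come close to the optimum? How much does each additional degree buy? Can the shift be much simpler than the closed loop it certifies? We answer these questions for the gain margin in the example class of [14], under the assumptions in Section II-C. The answer is a formula, accurate up to a constant factor, that is uniform in the degree of the shift and in the order of the plant. It shows that the interpolation step saves at most one state per right half plane pole or zero, apart from a constant factor in the margin.

Several ingredients are classical. The exponent $2-2\varphi/\pi$ is the slope of Bode's ideal cutoff [2], cf. [1]. Geometrically spaced lag networks are the usual approximation of such a slope [10], and elliptic functions are familiar from equiripple phase approximation [3]. We also use a root estimate going back to Newman [8]. The contribution here is the matching impossibility result. It covers all real rational shifts, including those with complex poles, and allows the final interpolant to be irrational.

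Section II formulates the problem and Section III states the result. Section IV bounds what any shift can certify, and Section V constructs a shift attaining the bound. Section VI concludes, and the longest proof is in the appendix.

## II. Background and problem formulation

### A. Notation

Let $\mathcal H_\infty$ be the space of bounded analytic functions on the open right half plane $\mathbb C_+$. A function is *real* if $f(\bar s)=\overline{f(s)}$, and *degree* means McMillan degree. We use the logarithmic frequency $x=\log\omega$. The *lag* of $f$ is a continuous branch of $-\arg f(ie^x)$. We write $u_+=\max\{u,0\}$, and $|E|$ for the measure of a set $E\subset\mathbb R$.

### B. Problem formulation

Let $P$ be a real rational scalar plant with unstable poles $p_1,\dots,p_n$ and nonminimum phase zeros $z_1,\dots,z_m$. As in [14], these are distinct and lie in $\mathbb C_+$. The loop is perturbed multiplicatively by an element of

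$$\Omega_k=\{\kappa e^{-i\theta}e^{-s\tau}\mid \kappa\in[1,k],\ |\theta|\le\varphi,\ \tau\in[0,\mathtt t]\}.\tag{1}$$

For a real $T\in\mathcal H_\infty$, put $Q_\Delta=1+T(\Delta-1)$. Call $T$ *admissible* if $|Q_\Delta(s)|$ is bounded away from zero for $s\in\mathbb C_+$ and $\Delta\in\Omega_k$. Robust stabilization amounts to finding an admissible $T=PK/(1+PK)$ with

$$T(p_j)=1\quad(1\le j\le n),\qquad T(z_j)=0\quad(1\le j\le m),\tag{2}$$

see [14, Sec. III]. Let $k^*$ be the supremum of the $k$ for which this is possible. Let $\hat k_d$ be the same supremum when $T$ must be rational of degree at most $d$.

A *shift* is an admissible function $T_0$, which need not satisfy (2). Put $Q^0_\Delta=1+T_0(\Delta-1)$. The shift *certifies* $k$ if some $T\in\mathcal H_\infty$ satisfies (2) and

$$\sup_{\Delta\in\Omega_k}\left\|\frac{(T-T_0)(\Delta-1)}{1+T_0(\Delta-1)}\right\|_\infty=\sup_{\Delta\in\Omega_k}\left\|\frac{Q_\Delta}{Q^0_\Delta}-1\right\|_\infty<1.\tag{3}$$

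This is the condition that [14, Sec. IV-A] tests with a Pick matrix. By averaging $T$ with $\overline{T(\bar s)}$ we may take $T$ real, and it is then admissible.

Let $k_d$ be the supremum of the $k$ certified by real rational shifts of degree at most $d$. Each of the three suprema is set to $1$ if no $k>1$ qualifies. Clearly $\hat k_d\le k_d\le k^*$.

### C. Assumptions

We assume that $0<\varphi<\pi/2$, that $n\ge1$, and that $m\ge1$ or $\mathtt t>0$. All $p_j$ and $z_j$ lie in a sector $\operatorname{Re}s\ge\zeta|s|$ with $0<\zeta\le1$. Define

$$a=\sum_j|p_j|,\qquad \frac1b=\mathtt t+\sum_j\frac1{|z_j|},\qquad R=\frac ba,\tag{4}$$

and assume $R>1$. Set $\ell=\log R$, $I=[\log a,\log b]$ and $\psi=\pi/2-\varphi$.

Throughout, $C$ denotes positive constants that depend only on $\varphi$ and $\zeta$. The notation $u\asymp v$ means $v/C\le u\le Cv$.

### D. A preliminary result on geometric lag networks

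If $E$ is a finite union of disjoint intervals $(u_j,v_j)$, then

$$f_E(s)=\prod_j\frac{1+se^{-v_j}}{1+se^{-u_j}}$$

has lag $\frac12\int_E\operatorname{sech}(x-y)\,dy$. We need the periodic set for which this integral has maximum $\psi$.

Let $F(\phi,\lambda)=\int_0^\phi(1-\lambda^2\sin^2t)^{-1/2}dt$. For $0\le q<1$, let $\lambda$ be the elliptic modulus with nome $q$, and put

$$\mu(q)=\frac{F(\psi,\lambda)}{F(\pi/2,\lambda)}.\tag{5}$$

In particular, $\mu(0)=1-2\varphi/\pi$. Also define

$$\gamma(x)=\log\coth\frac{|x|}2,\qquad U_h(x)=\sum_{j\in\mathbb Z}\gamma(x-jh),\qquad G(u)=\arctan(\tan\psi\tanh u).$$

The kernel $\gamma$ is convex on $(0,\infty)$. It satisfies $\gamma(x)\ge2e^{-|x|}$ and $\int_x^{x+1}\gamma\le Ce^{-|x|}$. For $u\ge0$, the function $G$ is concave and Lipschitz, and it increases from $0$ to $\psi$. Since it is a smooth function of $e^{-2u}\in[0,1]$, both $\psi-G(u)$ and $|G''(u)|$ are at most $Ce^{-2u}$.

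**Lemma 1.** *Let $h>0$, $q=e^{-\pi^2/h}$, $\delta=h\mu(q)$ and $E_h=(-\delta/2,\delta/2)+h\mathbb Z$. Then*

$$\frac12\int_{E_h}\operatorname{sech}(x-y)\,dy=G(U_h(x))\le\psi,\qquad \int_0^hG(U_h)=\frac{\pi\delta}2.\tag{6}$$

*Moreover, $0\le2\log\cot(\varphi/2)-\delta\le Ce^{-h}$, and $\mu(0)-\mu(q)\asymp q$.*

*Proof.* Let $\Theta(w)=\prod_{j\in\mathbb Z}\tanh^2((w-jh)/2)$. This function is even and equals $e^{-2U_h}$ on $\mathbb R$. Its modulus is less than one in the strip $|\operatorname{Im}w|<\pi/2$ and equal to one on the boundary. Along each boundary line its argument is monotone and changes by $2\pi$ per period. Also $\Theta(\pm i\pi/2)=-1$.

The bounded harmonic function

$$\operatorname{Re}\arctan\Big(\tan\psi\,\frac{1-\Theta}{1+\Theta}\Big)$$

has boundary value $\pi/2$ where $\Theta$ lies in a certain arc centered at $-1$, and $0$ elsewhere. The first case therefore occurs for $\operatorname{Re}w\in(-\delta'/2,\delta'/2)+h\mathbb Z$, with some $\delta'\in(0,h)$. Poisson's formula for the strip gives (6) with $\delta'$ in place of $\delta$.

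At $x=0$ this says, using Poisson summation,

$$\psi=\int_0^{\delta'/2}\sum_j\operatorname{sech}(y+jh)\,dy=\frac\pi h\int_0^{\delta'/2}\Big(1+4\sum_{j\ge1}\frac{q^j\cos(2\pi jy/h)}{1+q^{2j}}\Big)dy.\tag{7}$$

With $\mathsf K=F(\pi/2,\lambda)$, the Fourier series of $\operatorname{dn}$ [9, (22.11.3)] identifies the first integrand as $(2\mathsf K/h)\operatorname{dn}(2\mathsf Ky/h)$. Hence $\psi=\operatorname{am}(\mathsf K\delta'/h)$, that is, $\delta'=\delta$.

The term $j=0$ in the first sum of (7) integrates to $\psi$ over $[0,\log\cot(\varphi/2)]$. On that interval the other terms total at most $Ce^{-h}$ when $h\ge1$. This gives the bounds on $\delta$, the case $h<1$ following by enlarging $C$.

Finally, (7) gives $\psi=\pi\mu/2+2q\sin\pi\mu+O(q^2)$. Thus $\mu(0)-\mu(q)\sim(4q/\pi)\sin2\varphi$ as $q\to0$. The difference is continuous on $(0,1)$, and it is positive because the integrand of $F$ is increasing. It tends to $\mu(0)$ as $q\to1$, because $\delta$ is bounded. ∎

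## III. The margin certified by a shift of given degree

**Theorem 2.** *Under the assumptions in Section II-C, for every integer $d\ge1$,*

$$k_d\asymp R^{1+\mu(q)},\qquad q=e^{-\pi^2d/\log R}.\tag{8}$$

*Moreover, $k^*\asymp R^{2-2\varphi/\pi}$ and*

$$\hat k_d\le k_d\le C\,\hat k_{d+n+m}.\tag{9}$$

The proof occupies Sections IV and V. By (9), whatever a shift of degree $d$ certifies is achieved, up to a constant factor, by a closed loop of degree at most $d+n+m$. The two ends of the range of $d$ take a simple form.

**Corollary 3.** *Under the same assumptions:*

1. *If $d\ge1$ and $d\log d\le\log R$, then $k_d\asymp R\cot^{2d}(\varphi/2)$.*
2. *There is an $M_0$, depending only on $\varphi$ and $\zeta$, such that for each fixed $M\ge M_0$ the least $d\ge1$ with $k_d\ge k^*/M$ equals*
$$\pi^{-2}\log R\,\log\log R+O(\log R)\qquad(R\to\infty).$$

*Proof.* With $h=\ell/d$, formula (8) reads $\log k_d=\ell+d\delta+O(1)$. The first claim follows from Lemma 1, since $de^{-h}\le1$. For the second, note that

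$$\log(k^*/k_d)=\ell\,(\mu(0)-\mu(q))+O(1),$$

where the main term is comparable to $\ell e^{-\pi^2d/\ell}$. ∎

**Example 4.** Let $\varphi=\pi/4$. In the first regime of Corollary 3, the margin grows at the rate $\cot^2(\pi/8)\approx5.83$, or $15.3$ dB, per degree. With one degree for every four, two, or one decades of $R$, the exponent in (8) is about $1.19$, $1.36$, or $1.48$, respectively. The optimal exponent is $1.5$.

## IV. An upper bound valid for every shift

We first pass to a coordinate in which the forbidden set contains a sector. Let $k>1$, and put $H=1+(k-1)T$ and $H_0=1+(k-1)T_0$.

**Lemma 5.** *If $T$ is admissible, then $|\arg H|<\pi-\varphi$ in $\mathbb C_+$. If $T$ also satisfies (2), then $k\le C\,H(a)/H(b)$.*

*Proof.* Let $\Sigma=\{-re^{i\theta}\mid r\ge0,\ |\theta|\le\varphi\}$. For $w\in\Sigma$, the constant $\Delta_w=1+(k-1)/(1-w)$ has argument in $[-\varphi,\varphi]$ and modulus in $[1,k]$. So it belongs to $\Omega_k$, and

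$$Q_{\Delta_w}=\frac{H-w}{1-w}.\tag{10}$$

Hence $H$ omits $\Sigma$, which is the first claim.

Introduce the inner functions

$$B_p=\prod_j\frac{s-p_j}{s+p_j},\qquad B_z=\prod_j\frac{z_j-s}{z_j+s}.$$

Since $|p_j|\le a$,

$$\Big|\frac{a-p_j}{a+p_j}\Big|^2=1-\frac{4a\operatorname{Re}p_j}{|a+p_j|^2}\le e^{-\zeta|p_j|/a}.$$

Thus $|B_p(a)|\le e^{-\zeta/2}$. In the same way, $b\le|z_j|$ gives $e^{-b\mathtt t}|B_z(b)|\le e^{-\zeta/2}$.

The function $(\sqrt H-\sqrt k)/(\sqrt H+\sqrt k)$ is bounded by one and vanishes at each $p_j$. It is therefore bounded by $|B_p|$, which gives $H(a)\ge k\tanh^2(\zeta/4)$.

Next let $\tilde H=Q_{ke^{-s\mathtt t}}/Q_{e^{-s\mathtt t}}$. Convex combinations of its numerator and denominator are of the form $Q_\Delta$ with $\Delta\in\Omega_k$, so $\tilde H$ omits $(-\infty,0]$. Moreover,

$$\tilde H-1=(k-1)Te^{-s\mathtt t}/Q_{e^{-s\mathtt t}}.\tag{11}$$

Hence $(\sqrt{\tilde H}-1)/(\sqrt{\tilde H}+1)$ is bounded by one and divisible by $e^{-s\mathtt t}B_z$ in $\mathcal H_\infty$. It follows that $\tilde H(b)\le\coth^2(\zeta/4)$.

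If $T(b)\le0$, then $H(b)\le1$. If $T(b)>0$, continuity in $\tau$ shows that $0<Q_{e^{-s\mathtt t}}(b)\le1$. Then (11) and $b\mathtt t\le1$ give $H(b)\le e\tilde H(b)$. ∎

The function $H^{1/(2-2\varphi/\pi)}$ has positive real part. Harnack's inequality and Lemma 5 therefore give

$$k^*\le CR^{2-2\varphi/\pi}.\tag{12}$$

The next lemma removes the irrational function $T$ from the problem. It shows that the correction $H/H_0$ is worth no more than one real pole.

**Lemma 6.** *Suppose that a real rational shift of degree at most $d$ certifies $k>1$. Then there exist $x_*\in I$ and a real rational $f$ of degree at most $d+1$, without poles or zeros on $i\mathbb R\setminus\{0\}$, whose lag $\beta$ satisfies*

$$\int_I(\beta-\psi)_+^2\,e^{|x-x_*|}dx\le20,\tag{13}$$

$$\log k\le\ell+\frac2\pi\int_I\beta+C.\tag{14}$$

*Proof.* Let $\alpha$ be the lag of $H_0$, with $|\alpha|\le\psi+\pi/2$, and let $g=H/H_0$. By (3) and (10), we have $\|g-1\|_\infty<1$ and $|H-H_0|\le\operatorname{dist}(H_0,\Sigma)$. Where $\alpha>\psi$, this distance is at most $|H_0|\cos(\alpha-\psi)$. Hence, almost everywhere,

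$$\operatorname{Re}g(ie^x)\ge1-\cos\big((\alpha-\psi)_+\big)\ge\tfrac13(\alpha-\psi)_+^2.$$

Poisson's formula at the point $b$ now gives

$$\int_{-\infty}^{\log b}(\alpha-\psi)_+^2\,e^xdx\le3\pi\,b\,g(b).$$

Let $\omega_*=e^{x_*}$ be the point of $[a,b]$ nearest to $bg(b)$. Since $g(b)<2$, we have $bg(b)\le2\omega_*$. We also have

$$g(a)/g(b)\le2b/\omega_*.\tag{15}$$

This follows from $g(a)<2$ if $bg(b)\ge a$, and from Harnack's inequality otherwise.

Take $f=H_0\,s/(s+\omega_*)$, with lag $\beta=\alpha-\arctan e^{x_*-x}$. For $x\le x_*$ we have $\beta-\psi\le e^{x-x_*}$, and for $x\ge x_*$ we have $\beta\le\alpha$. So the integral in (13) is at most $1+6\pi<20$.

Bode's gain–phase relation gives

$$\log\frac{H_0(a)}{H_0(b)}=\frac2\pi\int_{\mathbb R}\alpha\,\chi_{a,b},\qquad \chi_{a,b}(x)=\frac{b^2}{b^2+e^{2x}}-\frac{a^2}{a^2+e^{2x}}.\tag{16}$$

The function $\chi_{a,b}$ is within $2\log2$ of $\mathbf 1_I$ in $L_1$. Thus (16) equals $\frac2\pi\int_I\beta+x_*-\log a+O(1)$. Combining this with (15) and Lemma 5 gives (14). ∎

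It remains to bound the area under a rational lag that essentially stays below $\psi$.

**Proposition 7.** *Let $d\ge1$, and let $f\not\equiv0$ be real rational of degree at most $d+1$, without poles or zeros on $i\mathbb R\setminus\{0\}$. If its lag $\beta$ satisfies (13) for some $x_*\in I$, then*

$$\frac2\pi\int_I\beta\le\ell\,\mu(e^{-\pi^2d/\ell})+C.$$

*Proof.* See the appendix. ∎

Lemma 6 and Proposition 7 prove the upper bound in (8).

## V. A shift that attains the bound

We may assume $R>900$, since otherwise the lower bound in (8) follows from $k_d\ge1$. Put $\omega_0=30a$, $\omega_1=b/30$ and $h=\ell/d$.

Translate $E_h$ so that $I$ contains $d$ of its intervals. Discard one of these and intersect the others with $[\log\omega_0,\log\omega_1]$. The resulting set $E$ consists of at most $d-1$ intervals. By Lemma 1, $|E|\ge\ell\mu(q)-C$, and the lag of $f_E$ lies in $[0,\psi]$. Define

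$$L_0=c\,\frac{1+s/\omega_1}{1+s/\omega_0}f_E,\qquad L=\frac{B_z}{B_p}L_0,\qquad T_0=\frac{L_0}{1+L_0},\qquad T=\frac L{1+L}.$$

Choose $c>0$ so that $|L_0(i\omega_0)|=9$, and set $k=1/(9|L_0(i\omega_1)|)$. The degrees of $T_0$ and $T$ are at most $d$ and $d+n+m$, respectively.

Each factor $(1+se^{-v})/(1+se^{-u})$ of $L_0$ contributes $\int_u^v\chi_{\omega_0,\omega_1}$ to $\log|L_0(i\omega_0)/L_0(i\omega_1)|$. Therefore

$$\log k\ge\ell+\ell\mu(q)-C.$$

If $k\le1$ there is nothing to prove. Otherwise we show that $T_0$ certifies $k$.

### A. Estimates on the imaginary axis

Let $\Delta\in\Omega_k$. By symmetry it suffices to consider $\omega\ge0$. The modulus $|L|=|L_0|$ decreases with $\omega$, so

$$|\Delta L|\ge9\quad(\omega\le\omega_0),\qquad|\Delta L|\le1/9\quad(\omega\ge\omega_1).\tag{17}$$

For $\omega_0\le\omega\le\omega_1$, put $\eta=a/\omega+\omega/b\le1/15$. The first fraction in $L_0$ has lag

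$$\pi/2-\arctan(\omega_0/\omega)-\arctan(\omega/\omega_1)\in[0,\ \pi/2-23\eta].$$

Also $\omega\mathtt t\le\eta$. Consequently,

$$|\arg(\Delta L_0)|\le\pi-22\eta,\qquad|\arg B_p|+|\arg B_z|\le3\eta.\tag{18}$$

Here $\arg B_p$ is continued from the value $0$ at infinity. The other arguments are continued from their principal values at the origin.

### B. Stability

Consider $\Psi=B_p+\Delta L_0B_z$ on the boundary of a large half disc in $\mathbb C_+$. On the part where $|s|\ge\omega_0$, estimates (17) and (18) give $\Delta L\notin(-\infty,-1]$. So $\arg B_p+\operatorname{Arg}(1+\Delta L)$ is a continuous argument of $\Psi$ there. On the remaining segment, $\arg(\Delta L_0B_z)+\operatorname{Arg}(1+1/(\Delta L))$ is one.

The two expressions agree at $\pm i\omega_0$. This follows from (18) and the identity

$$\operatorname{Arg}(1+w)-\operatorname{Arg}(1+1/w)=\operatorname{Arg}w,\qquad w\notin(-\infty,0].$$

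By the argument principle, $\Psi$ has no zeros in the closed right half plane. It is bounded away from zero uniformly in $\Delta$, by compactness and because $k|L(\infty)|\le1/9$.

The same argument applies with $B_p$ and $B_z$ replaced by $1$. Thus $T$ and $T_0$ are admissible, and $T=L_0B_z/(B_p+L_0B_z)$ satisfies (2).

### C. The small-gain condition

On the imaginary axis we have $Q_\Delta/Q^0_\Delta=r_\Delta/r_1$, where

$$r_\Delta=\frac{1+\Delta L}{1+\Delta L_0}\quad(\omega\ge\omega_0),\qquad r_\Delta=\frac{1+1/(\Delta L)}{1+1/(\Delta L_0)}\quad(\omega<\omega_0).$$

Outside $[\omega_0,\omega_1]$, estimate (17) gives $|r_\Delta-1|\le1/4$. Inside, (18) gives

$$|r_\Delta-1|=\frac{|L/L_0-1|}{|1+1/(\Delta L_0)|}\le\frac{3\eta}{\sin22\eta}\le\frac14.$$

Hence the supremum in (3) is at most $2/3$, and $T_0$ certifies $k$.

This proves the lower bound in (8), and the same lower bound for $\hat k_{d+n+m}$. Together with Section IV it gives (9). Letting $d\to\infty$ and using (12) gives the estimate of $k^*$, which completes the proof of Theorem 2. ∎

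**Remark 1.** The controller $L/P$ can be made proper by a factor $(1+\epsilon s)^{-r}$. For small $\epsilon$ this preserves robust stability, because $k|L(\infty)|<1$.

**Remark 2.** Constant shifts must be excluded from (8), since $k_0\le3$ whenever $\mathtt t>0$. Indeed, admissibility for $\Delta=ke^{-s\mathtt t}$ forces a constant $T_0$ to be less than $1/(k+1)$. Condition (3) then gives $k=H(p_1)<2H_0<4k/(k+1)$.

## VI. Conclusions and future directions

Under the assumptions in Section II-C, we have determined up to a constant factor the gain margin that the shifted small-gain test can certify with a real rational shift of any degree $d\ge1$. No rule for selecting such a shift can beat a geometric lag network by more than a constant factor.

The constants have not been optimized. The result describes large $R$ and gives no useful numerical bound for the particular plant in [14, Sec. V], where $R\approx5.8$. It would be of interest to find sharp constants, and to treat poles and zeros that approach the imaginary axis.

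## Appendix

### A. Equally spaced points are optimal

The following lemma is an integral counterpart of the max–min theorem of Hardin, Kendall and Saff [5]. Its use of Jensen's inequality is a classical argument, cf. [4].

**Lemma 8.** *For any $x_1\le\dots\le x_d$ in $I$, and with $h=\ell/d$,*

$$\int_IG\Big(\sum_{j=1}^d\gamma(x-x_j)\Big)dx\le d\int_0^hG(U_h)=\frac\pi2\,\ell\,\mu(e^{-\pi^2/h}).$$

*Proof.* The equality is (6). Extend the points by $x_{j+d}=x_j+\ell$ and put $U=\sum_{j\in\mathbb Z}\gamma(\cdot-x_j)$. This only increases the left side. Below, integrals of periodic functions are taken over one period of length $\ell$ unless limits are shown. We have $\int U=\int U_h$ and

$$G(u)=\int_0^\infty\min\{u,c\}\,(-G''(c))\,dc.$$

It therefore suffices to show that $\int(U-c)_+\ge\int(U_h-c)_+$ for every $c$.

This is immediate if $c\le\min U_h$. Otherwise, symmetry and convexity give $\{U_h>c\}=(-t,t)+h\mathbb Z$ for some $t<h/2$. Let $(y_j)$ minimize $\sum_{j=1}^d(y_j-x_j)^2$ subject to

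$$y_{j+d}=y_j+\ell,\qquad y_{j+1}-y_j\ge2t.$$

The optimality conditions read $x_j-y_j=\nu_j-\nu_{j-1}$. Here $\nu_j\ge0$ is periodic and vanishes unless $y_{j+1}-y_j=2t$.

Since $2t<h$, the indices split into finite maximal blocks in which consecutive $y_j$ differ by $2t$. In each block, the initial partial sums of $x_j-y_j$ are nonnegative and the full sum is zero. That is, the $y_j$ of the block majorize its $x_j$.

Let $A=\bigcup_j[y_j-t,y_j+t]$ and $V=\gamma*\mathbf 1_A$. Since $V=\int_{\mathbb R}\gamma-\gamma*\mathbf 1_{\mathbb R\setminus A}$, the function $V$ is concave on each component of $A$. The majorization inequality [6, Thm. 108], applied block by block, gives

$$\int U\mathbf 1_A=\sum_{j=1}^dV(x_j)\ge\sum_{j=1}^dV(y_j)=\sum_{r\in\mathbb Z}\sum_{j=1}^d\tilde\gamma(y_{j+r}-y_j),$$

where $\tilde\gamma=\gamma*\mathbf 1_{[-t,t]}$ is even and convex on $[t,\infty)$.

The average over $j$ of $y_{j+r}-y_j$ is $rh$. By Jensen's inequality, the last sum is at least $d\sum_r\tilde\gamma(rh)=d\int_{-t}^tU_h$. Hence

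$$\int(U-c)_+\ge\int(U-c)\mathbf 1_A\ge d\int_{-t}^t(U_h-c)=\int(U_h-c)_+.\qquad∎$$

### B. Proof of Proposition 7

Rescale the frequency so that $x_*=0$, and put $\varepsilon=(\beta-\psi)_+$. By (13) and the Cauchy–Schwarz inequality, $\int_I\varepsilon\le C$. We first bound $\beta$ by a potential generated by $2d+4$ points of mass one half. We then merge these points in pairs so that Lemma 8 applies.

*Step 1: a pointwise bound.* Write $f=N/D$ with coprime real polynomials. For real $\omega$ let

$$\Pi(\omega)=\operatorname{Im}\big(e^{i\psi}N(i\omega)D(-i\omega)\big).$$

This is a real polynomial of degree at most $2d+2$. For $\omega=e^x$,

$$\Pi(\pm\omega)=|N(i\omega)D(i\omega)|\sin(\psi\mp\beta(x)).$$

In particular $\Pi\not\equiv0$, since $\sin2\psi\ne0$. Each root $w\ne0$ satisfies

$$\frac{|\omega-w|}{|\omega+w|}\ge\frac{|\omega-|w||}{\omega+|w|}=e^{-\gamma(x-\log|w|)}.$$

For $w\in(-\infty,0]$ the left side is at least one. Let $\xi_j$ be the numbers $\log|w|$ for the other roots, counted with multiplicity. Then

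$$|\sin(\psi-\beta)|\ge e^{-2U}|\sin(\psi+\beta)|,\qquad U=\frac12\sum_j\gamma(\cdot-\xi_j).\tag{19}$$

On $I$, inequality (19) remains true if we move each $\xi_j\notin I$ to the nearest endpoint, or add points at the endpoints. Nonreal roots give coincident pairs, so the sign of $\Pi(e^x)$ alternates with the number of points to the left of $x$. We can therefore arrange that the points are $\xi_1\le\dots\le\xi_{2d+4}$, all in $I$, and that $\Pi(e^x)<0$ on every nonempty interval $(\xi_{2j-1},\xi_{2j})$.

On such an interval, either $\beta>\psi$ throughout or $\beta<\psi-\pi$ throughout. Let $X$ and $Y$ be the unions of the intervals of the first and second kind, respectively.

Where $0\le\beta\le\psi$, inequality (19) says that $\beta\le G(U)$. Where $\beta>\psi$, it gives

$$e^{-2U}\le C\varepsilon.\tag{20}$$

Indeed, $\sin(\psi+\beta)\ge1/C$ if $\varepsilon\le\varphi$, and (20) is trivial otherwise. So $\psi-G(U)\le C\varepsilon$ there. On $Y$ we have $\beta<-\psi$. Altogether, $\beta\le G(U)+C\varepsilon-\psi\mathbf 1_Y$ on $I$, whence

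$$\int_I\beta\le\int_IG(U)-\psi|Y|+C.\tag{21}$$

*Step 2: closing the intervals of $Y$.* Moving one point a distance $\sigma$ decreases $\int_IG(U)$ by at most $\psi\sigma$. To see this, put $\phi=G(\gamma/2)$. By concavity of $G$, the decrease is at most $\int_{\mathbb R}(\phi(x)-\phi(x\pm\sigma))_+dx$. This is at most $\psi\sigma$, since the superlevel sets of $\phi$ are intervals and $0\le\phi\le\psi$.

Let $\xi'_{2j}=\xi_{2j-1}$ if the $j$th interval belongs to $Y$, and let $\xi'_{2j}=\xi_{2j}$ otherwise. Put

$$V_1=\sum_j\gamma(\cdot-\xi_{2j-1}),\qquad V_2=\sum_j\gamma(\cdot-\xi'_{2j}).$$

Then (21) gives $\int_I\beta\le\int_IG((V_1+V_2)/2)+C$. The function $G(u)+Ce^{-2u}$ is convex for large $C$, so

$$\int_I\beta\le\frac12\int_I\big(G(V_1)+G(V_2)\big)+C\int_I\big(e^{-V_1}-e^{-V_2}\big)^2+C.\tag{22}$$

Each $V_i$ has $d+2$ terms. Removing two of them changes $\int_IG(V_i)$ by at most $C$, because $G$ is Lipschitz and $\gamma$ is integrable. By Lemma 8, it remains only to bound the last integral in (22) by a constant.

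*Step 3: the intervals of $X$.* Let $S(x)=\sum_je^{-|x-\xi_j|}$. The functions $e^{-V_i}$ are products of factors $\tanh(|x-\xi|/2)$. We exchange these factors one at a time.

The derivative of a factor with respect to $\xi$ is at most $2e^{-|x-\xi|}$ in modulus. During an exchange, the remaining factors contain one point from each of the other pairs $\{\xi_{2j-1},\xi_{2j}\}$. Their product is at most $e^{4-S(x)}$, because $\gamma\ge2e^{-|\cdot|}$ and $e^{-|\cdot|}$ has total variation $2$. Hence

$$|e^{-V_1(x)}-e^{-V_2(x)}|\le Ce^{-S(x)}\int_Xe^{-|x-y|}dy.\tag{23}$$

Split $X$ into $X_1=\{y\in X\mid4U(y)<1+|y|\}$ and $X_2=X\setminus X_1$. On $X_1$, inequality (20) gives $1\le C\varepsilon^2e^{|y|}$. So $|X_1|\le C$ by (13), and the contribution of $X_1$ to (23) has $L_2$ norm at most $C$.

To treat $X_2$, fix $x$ and let $J_r=[x+r,x+r+1]$ for $r\in\mathbb Z$. We have $\int_{J_r}U\le Ce^{|r|}S(x)$. Also $1+|y|\ge(1+|x|)/(2+|r|)$ for $y\in J_r$. Markov's inequality and $\min\{1,u\}\le u^{3/4}$ give

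$$|X_2\cap J_r|\le C\left(\frac{(2+|r|)\,e^{|r|}S(x)}{1+|x|}\right)^{3/4}.$$

Multiply by $e^{1-|r|}$ and sum over $r$. The contribution of $X_2$ to (23) is then at most

$$Ce^{-S(x)}S(x)^{3/4}(1+|x|)^{-3/4}\le C(1+|x|)^{-3/4},$$

which is square integrable on $\mathbb R$. This completes the proof. ∎
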